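# The Price of the Worst Agent: Optimal Round Complexity of Decentralized Finite-Max Optimization with Bounded Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that minimizes the largest of its local costs must keep discovering which agents are responsible for that cost. We determine how much communication this takes. Let the local functions be $L$-smooth and possibly nonconvex, with gradient bound $G$ and initial gap $\Delta$. Call a point $(\delta,\varepsilon)$-stationary if a convex combination of the gradients of the $\delta$-active functions has norm at most $\varepsilon$. For $G^2\ge L\Delta$ and small $\varepsilon$, the worst-case number of rounds on networks of diameter $D$ with bounded messages is, up to logarithmic factors,
$$\frac{DL\Delta}{\varepsilon^2}\Big(1+\frac{G\varepsilon}{L\delta+\varepsilon^2}\Big)^{2/3}.$$
A deterministic method attains this bound on every connected network with messages the size of one vector. The lower bound holds for all randomized protocols, even with unlimited local computation and messages of any polynomial size in the dimension. In particular, making the gradient of the Moreau envelope small takes $\tilde\Theta(\varepsilon^{-8/3})$ rounds, so a maximum requires polynomially more communication than a sum.

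## 1 Introduction

Worst-case objectives arise whenever a good average cannot make up for one badly served participant. Agnostic federated learning [14] and fair resource allocation in networks [18] are two examples. In such problems, $n$ agents on a graph seek to solve
$$\min_{x\in\mathbb R^m}\Big\{\Phi(x):=\max_{1\le i\le n}f_i(x)\Big\},\tag{1.1}$$
where $f_i$ is private to agent $i$.

Luo, Wang and Liu [13] recently proposed a decentralized method, APDGT, for smooth nonconvex $f_i$. They measure stationarity by the distance from the origin to
$$\mathcal G_\delta(x):=\operatorname{conv}\{\nabla f_i(x): f_i(x)\ge\Phi(x)-\delta\}.$$
For $\delta=\varepsilon$, APDGT brings this distance below $\varepsilon$ in $O(\varepsilon^{-3})$ iterations, with a constant that depends polynomially on $n$. For the average of the $f_i$, gradient descent needs only $O(\varepsilon^{-2})$ aggregations of a single vector. It is natural to ask whether a maximum is intrinsically more expensive than a sum, and by how much.

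This is a question about bandwidth. With unlimited messages, the agents can collect all $n$ gradients and run the prox-linear method, which takes $O(\varepsilon^{-2})$ steps [8]. The purpose of a method such as APDGT is to keep messages short however large the network is. We therefore look for bounds that depend on $n$ only through logarithms.

### 1.1 Related works

Convex versions of (1.1) over networks are treated in [3, 18]. For general nonconvex-concave minimax problems, $\tilde O(\varepsilon^{-3})$ first-order queries make the gradient of the Moreau envelope small [20], and this exponent is optimal [17, 22]. The same rate is known for compositions of convex functions with smooth maps [8].

The exponent $2/3$ first appeared in convex problems, through ball acceleration [6, 7] of the softmax smoothing [15]. For matrix games, Kornowski and Shamir [12] proved that deterministic methods need $\tilde\Omega(\varepsilon^{-2/3})$ matrix-vector products. Karmarkar, O'Carroll and Sidford matched this bound [10, 11]. Their work is the closest to our subproblem solver. We take from [11] the prox multi-point iteration and the principle of charging model updates to the movement of the weights. Their deterministic method optimizes centrally over an explicit $n\times m$ model, which our agents cannot exchange. We replace that model by a preconditioner in the style of Dunagan and Harvey [9], analyzed with a potential of the Byrd–Nocedal type [4].

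Multi-round lower bounds in distributed optimization usually assume a span or zero-respecting condition [1, 19, 21]. We assume neither. Our instance combines nonconvex chains [5], the ramp of length $k$ and margin $k^{-3/2}$ used in convex lower bounds [6, 7], and a hidden path as in local search [2]. The communication argument is a round elimination in the spirit of Nisan and Wigderson [16].

### 1.2 Contributions

We show that the round complexity of (1.1) is, up to logarithmic factors,
$$\mathcal R(\delta,\varepsilon):=\frac{DL\Delta}{\varepsilon^2}\Big(1+\frac{G\varepsilon}{L\delta+\varepsilon^2}\Big)^{2/3}.$$
There are three regimes.

| Activity tolerance | Rounds |
|---|---|
| $\delta\ge G\varepsilon/L$ | $DL\Delta\,\varepsilon^{-2}$ |
| $\varepsilon^2/L\le\delta\le G\varepsilon/L$ | $DL^{1/3}G^{2/3}\Delta\,\delta^{-2/3}\varepsilon^{-4/3}$ |
| $0<\delta\le\varepsilon^2/L$ | $DLG^{2/3}\Delta\,\varepsilon^{-8/3}$ |

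The main contribution is the lower bound, Theorem 5.5. It restricts nothing except the number of bits per message, and each agent may know its own function completely. It separates finite-max from finite-sum optimization as soon as $\delta\ll G\varepsilon/L$. All but two of the local functions in the hard instance are affine.

The matching upper bound is Theorem 4.7. Its new ingredient is a local reweighting rule under which every substantial change of the weights is paid for by a decrease of a potential. The same preconditioners can then be reused along the whole nonconvex trajectory. Each agent evaluates its function and gradient only $\tilde O(L\Delta/\varepsilon^2)$ times.

The last regime shows that the cost saturates. Below $\varepsilon^2/L$, tightening $\delta$ toward the exact active set of the Clarke subdifferential costs only powers of $\log(1/\delta)$.

### 1.3 Organization

Section 2 introduces the local model and the stationarity measures. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound and is independent of Section 4. Section 6 concludes.

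## 2 Model analysis

### 2.1 Blanket assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. The relation $a\approx_\alpha b$ means $b/\alpha\le a\le\alpha b$, entrywise for vectors and in the semidefinite order for matrices.

**Assumption 1.**

(i) Every $\nabla f_i$ is $L$-Lipschitz.

(ii) $\Phi\ge0$ everywhere, and $\Phi(0)\le\Delta$.

(iii) $\|\nabla f_i(x)\|\le G$ for all $i$ whenever $\Phi(x)\le2\Delta$.

Part (ii) is a normalization. Part (iii) holds for some $G$ if $\Phi$ is level-bounded, as in [13]. In Sections 3 and 4 we take $0<\delta\le\Delta$ and $0<\varepsilon\le\min\{G,\sqrt{L\Delta}\}$. The notation $\tilde O$ hides powers of the logarithms of $n$, $m$, $G/\varepsilon$, $L\Delta/\varepsilon^2$ and $\Delta/\delta$. The word "polynomial" in those sections refers to the same quantities.

### 2.2 Regularized local model

Fix $x$ with $\Phi(x)\le2\Delta$, and parameters $\Lambda\ge L$ and $\rho>0$. A *local model* at $x$ is a function
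$$F(u):=\ell(u)+\tfrac12\|u\|^2,\qquad \ell(u):=\log\sum_i e^{c_i+\langle a_i,u\rangle},$$
where
$$a_i:=\nabla f_i(x)/\sqrt{\Lambda\rho},\qquad |c_i-f_i(x)/\rho|\le1 .$$
The variable $u$ represents the point $x+\sqrt{\rho/\Lambda}\,u$. We have $\|a_i\|\le A:=\max\{1,G/\sqrt{\Lambda\rho}\}$.

Let $u^\star$ minimize $F$, and put $V:=F(0)-F(u^\star)$. Let $p(u)$ be the probability vector proportional to $(e^{c_i+\langle a_i,u\rangle})_i$. Define
$$\mathcal D(y,y'):=\ell(y)-\ell(y')-\langle\nabla\ell(y'),y-y'\rangle,\qquad \Sigma(w):=\sum_iw_i(a_i-\bar a)(a_i-\bar a)^\top .$$
Here $w$ is any positive vector, and $\bar a$ is the $w$-weighted mean of the $a_i$.

**Lemma 2.1.**

(i) $\nabla\ell(y)=\sum_ip_i(y)a_i$ and $\nabla^2\ell(y)=\Sigma(p(y))\preceq A^2I$. Moreover, $p(y)\approx_\alpha p(y')$ for $\alpha=e^{2A\|y-y'\|}$, and $w\approx_\alpha w'$ implies $\Sigma(w)\approx_\alpha\Sigma(w')$.

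(ii) $\mathcal D(y,y')\ge\|\sqrt{p(y)}-\sqrt{p(y')}\|^2$, and $V=\frac12\|u^\star\|^2+\mathcal D(0,u^\star)$.

(iii) $\|\Sigma(w)\|_*\le A^2\|w\|_1$ and $\|\Sigma(w)-\Sigma(w')\|_*\le4A^2\|w-w'\|_1$. Moving every $a_i$ by at most $s$ within the ball of radius $A$ changes $\Sigma(w)$ by at most $8As\|w\|_1$ in nuclear norm.

*Proof.* Part (i) follows by differentiation and from $v^\top\Sigma(w)v=\min_t\sum_iw_i(\langle a_i,v\rangle-t)^2$.

For (ii), $\mathcal D(y,y')$ equals $\mathrm{KL}(p(y')\|p(y))$, which dominates the squared Hellinger distance. The identity for $V$ uses $\nabla\ell(u^\star)=-u^\star$.

For (iii), use $\operatorname{tr}\Sigma(w)\le\sum_iw_i\|a_i\|^2$ and $\partial\Sigma/\partial w_i=(a_i-\bar a)(a_i-\bar a)^\top$. Each vector $a_i-\bar a$ has norm at most $2A$ and moves by at most $2s$. ∎

### 2.3 Stationarity measure

**Definition 2.2.** A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\mathcal G_\delta(x))\le\varepsilon$. It is *$\varepsilon$-Moreau-stationary* if $2L\|x-\hat x\|\le\varepsilon$, where $\hat x$ minimizes $\Phi+L\|\cdot-x\|^2$.

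The vector $2L(x-\hat x)$ is the gradient of the Moreau envelope of $\Phi$. The two notions are related as follows.

**Lemma 2.3.** An $(\varepsilon^2/L,\varepsilon)$-stationary point is $4\varepsilon$-Moreau-stationary. An $\varepsilon$-Moreau-stationary point lies within distance $\varepsilon/L$ of a $(0,\varepsilon)$-stationary point.

*Proof.* Put $r=\|x-\hat x\|$. Strong convexity gives $\Phi(x)\ge\Phi(\hat x)+\frac32Lr^2$. Stationarity and smoothness give $\Phi(\hat x)\ge\Phi(x)-\varepsilon^2/L-\varepsilon r-\frac12Lr^2$. Hence $r\le2\varepsilon/L$. The second claim holds because $2L(x-\hat x)\in\partial\Phi(\hat x)=\mathcal G_0(\hat x)$. ∎

The next lemma turns a short step of the local model into a certificate of stationarity.

**Lemma 2.4.** Let $0<\xi\le G$, and consider a local model at $x$ with $\rho=\delta/(2\log(8nG/\xi))$. Suppose that $\sqrt{\Lambda\rho}\,\|\nabla F(u)\|\le\xi$, and that $g:=\sqrt{\Lambda\rho}\,\|u\|$ satisfies $Lg^2\le\Lambda^2\delta/2$. Then $x^+:=x+\sqrt{\rho/\Lambda}\,u$ is $(\delta,\ g+Lg/\Lambda+3\xi)$-stationary, and
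$$\Phi(x^+)\le\Phi(x)+\delta/2+\xi^2/(2\Lambda).$$

*Proof.* Since $\|x^+-x\|=g/\Lambda$, the number $\rho(c_i+\langle a_i,u\rangle)$ differs from $f_i(x^+)$ by at most $\rho+\delta/4$. The indices that are not $\delta$-active at $x^+$ therefore have total $p(u)$-mass at most $ne^{2-\delta/(2\rho)}<\xi/G$.

We have $\|\sum_ip_i(u)\nabla f_i(x)\|\le g+\xi$. Conditioning $p(u)$ on the $\delta$-active indices changes this vector by at most $2\xi$. Replacing $x$ by $x^+$ changes it by at most $Lg/\Lambda$. This proves stationarity.

Finally, $\Phi(x^+)\le\rho+\rho F(u)$, $F(u)\le F(0)+\frac12\|\nabla F(u)\|^2$ and $\rho F(0)\le\Phi(x)+\rho(1+\log n)$. ∎

## 3 Algorithm design

### 3.1 Network setting

**Assumption 2.** The network is undirected and connected, with diameter $D\ge1$. The agents know the graph and the parameters of the problem. In each round, every agent sends $B$ bits to each neighbor. Local computation is exact and free.

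Our algorithm communicates only through *queries*. The agents hold a common point $y$ and a common unit vector $e$, and agent $i$ holds $(a_i,c_i)$. A query gives all agents the same approximations of $\nabla\ell(y)$ and $\nabla^2\ell(y)e$.

**Lemma 3.1.** If $A$, $\Delta/\rho$ and $\|y\|$ are polynomially bounded, then a query of inverse polynomial accuracy takes $O(D)$ rounds with $B=\tilde O(m)$.

*Proof.* Use a breadth-first spanning tree. First compute and broadcast $b=\max_i\lceil c_i+\langle a_i,y\rangle\rceil$. Since $-1\le\max_ic_i\le2\Delta/\rho+1$, the agents may truncate their values from below at $-1-A\|y\|$, so only short integers are sent.

The numbers $\omega_i=e^{c_i+\langle a_i,y\rangle-b}$ are at most $1$, and their sum is at least $e^{-1}$. Round $\omega_i$, $\omega_ia_i$ and $\omega_i\langle a_i,e\rangle a_i$ to a fine grid, add them along the tree, and broadcast the three sums. The desired vectors are rational functions of these sums, and the denominators are powers of the first sum. ∎

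All agents perform the same computations on the same answers. They therefore hold identical copies of every variable that has no agent index.

### 3.2 Algorithmic framework

Assume for now that $\delta\ge\varepsilon^2/L$. Each agent keeps a reference level $r_i$, which it refreshes only after its normalized loss has moved by one unit. We call the method *Lazy Reweighting Prox-Linear* (LRPL).

> **Algorithm 1 (LRPL).** Set $\rho=\delta/(2\log(128nG/\varepsilon))$, $\nu=\varepsilon/(16\sqrt{L\rho})$, $x_0=0$ and $r_{0,i}=f_i(0)/\rho$. Write $\phi_{k,i}=f_i(x_k)/\rho$. For $k=0,1,\dots$:
>
> 1. Form the local model $F_k$ at $x_k$ with $\Lambda=L$ and $c_{k,i}=2\phi_{k,i}-r_{k,i}$.
> 2. Find $u_k$ with $\|\nabla F_k(u_k)\|\le\nu$ by the solver of Section 3.3, with $\bar V=4\Delta/\rho$.
> 3. If $\|u_k\|\le4\nu$, return $x_k+\sqrt{\rho/L}\,u_k$.
> 4. Set $x_{k+1}=x_k+\frac12\sqrt{\rho/L}\,u_k$.
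> 5. If $|\phi_{k+1,i}-r_{k,i}|\ge1$, agent $i$ resets $r_{k+1,i}=\phi_{k+1,i}$. Otherwise $r_{k+1,i}=r_{k,i}$.

### 3.3 Subproblem solver

The solver receives a tolerance $\nu$, a bound $\bar V\ge V$ and a parameter $K=2^h\ge8$. Put
$$\sigma:=\frac{2(h+1)}K\le1,\qquad \zeta:=\frac{\nu}{2(1+A^2)},\qquad \eta:=\frac1{60A},\qquad\kappa:=2^{13}.$$
The solver has three layers.

**Multi-point iteration.** An *epoch* starts from a pair $(y_0,v_0)$. For $t=1,\dots,K$, let $\mathcal A_t:=\{t-2^l: 2^l\text{ divides }t\}$ and
$$\tau_t:=\frac{\sigma}{\sigma+|\mathcal A_t|},\qquad(\hat y_t,\hat v_t):=\frac{\sum_{s\in\mathcal A_t}(y_s,v_s)}{\sigma+|\mathcal A_t|},\qquad z_t:=\hat y_t+\tau_t\hat v_t .$$
Find $y_t$ such that
$$\|y_t-z_t+\tau_t^2\nabla\ell(y_t)\|\le\tau_t^2\zeta,\tag{3.1}$$
and set $v_t:=(y_t-\hat y_t)/\tau_t$. Note that $1/K\le\tau_t\le\sigma$.

The first epoch starts from $(0,0)$. Each later epoch starts from the average of the pairs $(y_t,v_t)$, $1\le t\le K$, of the preceding one. After $\lceil\log_2(1+\bar V/\zeta^2)\rceil$ epochs, return the averaged $v$.

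**Continuation.** To achieve (3.1), put $z=z_t$, $\bar\theta=\tau_t^2$ and $R_\theta(y):=y-z+\theta\nabla\ell(y)$. Start with $y^0=z$ and $\theta_1=\min\{\bar\theta,\eta/A\}$. Stage $j$ starts from $y^{j-1}$ and performs inexact Newton steps
$$y\leftarrow y-H^{-1}R_{\theta_j}(y),\qquad H:=I+\theta_j\nabla^2\ell(y^{j-1}).$$
It produces $y^j$ with $\|R_{\theta_j}(y^j)\|\le\min\{\eta,\bar\theta\zeta\}$. Stop if $\theta_j=\bar\theta$. Otherwise set
$$\theta_{j+1}:=\min\Big\{\bar\theta,\ \theta_j\Big(1+\frac{\eta}{\eta+\|y^j-z\|}\Big)\Big\}.$$

**Linear systems.** The *level* of a stage is the integer $l$ with $2^{-l-1}<\theta_j\le2^{-l}$. Each level has a preconditioner $M$. It is initialized to $I$ and then kept throughout Algorithm 1.

To solve $Hs=b$, put $\hat H=M^{1/2}HM^{1/2}$, $s=0$ and $g=M^{1/2}b$. While $g\neq0$, let $e=g/\|g\|$, obtain an approximation $\tilde e$ of $\hat He$ by one query, and apply the first case that fits.

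(a) If $\langle e,\tilde e\rangle\le1/(4\kappa)$, replace $M$ by $M^{1/2}(I+ee^\top)M^{1/2}$.

(b) If $\|\tilde e\|\ge4\kappa$, replace $M$ by $M^{1/2}\big(I-\tilde e\tilde e^\top/(2\|\tilde e\|^2)\big)M^{1/2}$.

(c) Otherwise, set $s\leftarrow s+\beta M^{1/2}g$ and $g\leftarrow g-\beta\|g\|\tilde e$, where $\beta=1/(64\kappa^3)$.

After (a) or (b), clip the eigenvalues of $M$ to $[\mu,1]$, where $\mu=1/(\kappa(1+A^2))$, and restart the system. Stop after a prescribed number $\tilde O(1)$ of consecutive steps of type (c).

## 4 Convergence analysis

We first show that the weights move little over the whole run. We then show that, apart from $\tilde O(K)$ queries per subproblem, the solver pays only for this movement.

### 4.1 Descent and movement of the weights

Consider local models $F_0,\dots,F_T$ with a common bound $A$. Suppose we are given positive vectors $w_k$ with $\|w_k\|_1\le1$ and $w_k\approx_{64}p_k(0)$. Define the *movement*
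$$\mathcal M:=1+\sum_{k\le T}(V_k+\nu^2)+\sum_{k<T}\Big(\|w_{k+1}-w_k\|_1+\max_i\|a_{k+1,i}-a_{k,i}\|^2\Big).$$

**Lemma 4.1.** Let $\delta\ge\varepsilon^2/L$. In Algorithm 1, $\Phi(x_k)\le\Delta+\delta/2$ and $V_k\le4\Delta/\rho$ for all $k$. The algorithm stops at an iteration $T=O(L\Delta/\varepsilon^2)$, and $\mathcal M=O(\Delta/\rho)$ for suitable $w_k$.

*Proof.* Put $S_k=\sum_ie^{c_{k,i}}$, $U_k=\sum_ie^{r_{k,i}}$ and
$$\Psi_k:=S_k+U_k=2\sum_ie^{\phi_{k,i}}\cosh(\phi_{k,i}-r_{k,i}).$$
Since $|\phi_{k,i}-r_{k,i}|\le1$, we have $\Psi_k\le(1+e^2)S_k$. Also,
$$\Psi_k\ge2e^{\Phi(x_k)/\rho}\ge2,\qquad\rho\log(\Psi_0/2)\le\Delta+\delta/2 .\tag{4.1}$$

Let $x'=x_k+\frac12\sqrt{\rho/L}\,u$ for an arbitrary $u$. Smoothness gives $2f_i(x')/\rho\le2\phi_{k,i}+\langle a_{k,i},u\rangle+\frac14\|u\|^2$. Hence
$$S':=\sum_ie^{2f_i(x')/\rho-r_{k,i}}\le S_ke^{F_k(u)-F_k(0)} .\tag{4.2}$$
By the Cauchy–Schwarz inequality,
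$$2\le2\sum_ie^{f_i(x')/\rho}\le2\sqrt{S'U_k}\le\Psi_ke^{(F_k(u)-F_k(0))/2}.\tag{4.3}$$
Taking $u=u_k^\star$ yields $V_k\le2\log(\Psi_k/2)$. By (4.1), the first two claims hold as long as $\Psi_k\le\Psi_0$.

Suppose that iteration $k$ does not stop, and take $u=u_k$. Then $\|u_k-u_k^\star\|\le\nu<\|u_k\|/4$. Therefore
$$V_k\ge\tfrac9{32}\|u_k\|^2\ge\tfrac92\nu^2,\qquad F_k(u_k)-F_k(0)\le-V_k+\nu^2/2\le-V_k/2 .$$
Before the resets, the potential equals $S'+U_k$. A reset by agent $i$ lowers it by at least $2(\cosh1-1)e^{\phi_{k+1,i}}\ge e^{r_{k+1,i}}$. Thus (4.2) and (4.3) give
$$\frac{\Psi_{k+1}}{\Psi_k}\le\min\Big\{1-\frac{1-e^{-V_k/2}}{1+e^2},\ \cosh(1)\,e^{-V_k/4}\Big\}.$$
Use the first bound if $V_k\le4$ and the second otherwise. In both cases $\Psi_{k+1}\le\Psi_k$ and $V_k=O(\log(\Psi_k/\Psi_{k+1}))$. It follows that $\sum_kV_k=O(\Delta/\rho)$ and $T=O(\Delta/(\rho\nu^2))=O(L\Delta/\varepsilon^2)$.

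Set $w_{k,i}=e^{r_{k,i}}/\Psi_k$. The ratio of $p_{k,i}(0)$ to $w_{k,i}$ lies in $[e^{-2},e^2(1+e^2)]\subset[1/64,64]$. Write
$$w_{k+1,i}-w_{k,i}=\frac{e^{r_{k+1,i}}-e^{r_{k,i}}}{\Psi_k}+e^{r_{k+1,i}}\Big(\frac1{\Psi_{k+1}}-\frac1{\Psi_k}\Big).$$
The positive parts of the first term sum over $i$ to at most $1-\Psi_{k+1}/\Psi_k$, by the gain from the resets. The second term has the same bound, since $U_{k+1}\le\Psi_{k+1}$. So the total upward variation of the $w_k$ is at most $2\log(\Psi_0/\Psi_T)=O(\Delta/\rho)$. The downward variation exceeds it by at most $\|w_0\|_1\le1$.

Finally, $\|a_{k+1,i}-a_{k,i}\|^2\le\|u_k\|^2/4\le V_k$ for $k<T$, and $\nu^2\le\Delta/\rho$. ∎

### 4.2 Multi-point iteration

For positive vectors $p^0,\dots,p^J$, define the quadratic variation
$$\mathrm{QV}(p^0,\dots,p^J):=\sum_i\ \max_{j_0<j_1<\cdots}\ \sum_a\Big(\sqrt{p_i^{j_{a+1}}}-\sqrt{p_i^{j_a}}\Big)^2 .$$
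The subsequence in the maximum may depend on $i$.

**Lemma 4.2.** If (3.1) always holds, the solver returns $u$ with $\|\nabla F(u)\|\le\nu$. In every epoch,
$$\sum_t\|y_t-z_t\|^2=\tilde O\big(\sigma^2(V+\nu^2)\big),\qquad \mathrm{QV}\big(p(0),p(y_0),\dots,p(y_K)\big)=\tilde O(V+\nu^2),$$
and $\|y_t\|$, $\|v_t\|$, $\|z_t\|$ are bounded by a polynomial in $K$, $V$ and $\nu$.

*Proof.* The updates are equivalent to
$$\sigma(v_t+\nabla\ell(y_t))+\sum_{s\in\mathcal A_t}(v_t-v_s)=\sigma e_t,\qquad\sigma(y_t-v_t)+\sum_{s\in\mathcal A_t}(y_t-y_s)=0,$$
with $\|e_t\|\le\zeta$. Put
$$\mathcal V_t=\tfrac12\|v_t-u^\star\|^2+\mathcal D(y_t,u^\star),\qquad E_{s,t}=\tfrac12\|v_t-v_s\|^2+\mathcal D(y_s,y_t).$$
Take the inner product of the first equation with $v_t-u^\star$, and of the second with $\nabla\ell(y_t)-\nabla\ell(u^\star)$. Add the results. The cross terms cancel because $\nabla\ell(u^\star)=-u^\star$. The three-point identity then gives
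$$\sigma\|v_t-u^\star\|^2+\sigma\langle y_t-u^\star,\nabla\ell(y_t)-\nabla\ell(u^\star)\rangle+\sum_{s\in\mathcal A_t}(\mathcal V_t-\mathcal V_s+E_{s,t})=\sigma\langle e_t,v_t-u^\star\rangle .$$
By Young's inequality, $\sigma\mathcal V_t+\sum_{s\in\mathcal A_t}(\mathcal V_t-\mathcal V_s+E_{s,t})\le\sigma\zeta^2/2$.

The pairs $(s,t)$ are the endpoints of the dyadic subintervals of $[0,K]$. Summing over $t$ therefore telescopes at each of the $h+1$ scales:
$$\sigma\sum_t\mathcal V_t+\sum_t\sum_{s\in\mathcal A_t}E_{s,t}\le(h+1)(\mathcal V_0+\zeta^2).\tag{4.4}$$
By convexity, the next epoch starts with value at most $(\mathcal V_0+\zeta^2)/2$. The first epoch starts with value $V$, by Lemma 2.1(ii). So every epoch has $\mathcal V_0\le V+\zeta^2$, and the output satisfies $\|u-u^\star\|\le2\zeta$. This gives $\|\nabla F(u)\|\le\nu$.

Next, $y_t-z_t=\tau_t(v_t-\hat v_t)$, and Jensen's inequality gives
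$$\|v_t-\hat v_t\|^2\le\sigma\|v_t\|^2+\sum_{s\in\mathcal A_t}\|v_t-v_s\|^2 .$$
Since $\|v_t\|^2\le4V+4\mathcal V_t$, the first estimate follows from (4.4).

For the second estimate, regard the step from $p(0)$ to $p(y_0)$ as one more dyadic interval. Its squared Hellinger length is at most $2\mathcal D(0,u^\star)+2\mathcal D(y_0,u^\star)\le4(V+\zeta^2)$. Every interval is a union of $O(h)$ dyadic intervals, and non-overlapping intervals use different ones. The Cauchy–Schwarz inequality, Lemma 2.1(ii) and (4.4) now bound QV.

Finally, (4.4) bounds $\|v_t\|$, and $y_t$ is a convex combination of $v_t$ and earlier $y_s$. ∎

### 4.3 Continuation

For one call of the continuation, let $y(\theta)$ be the zero of $R_\theta$, and put $b:=\|y(\bar\theta)-z\|$. Strong monotonicity gives $\|y-y(\theta)\|\le\|R_\theta(y)\|$ for all $y$.

**Lemma 4.3.** A call has $\tilde O(1+Ab)$ stages, and $\|y^{j-1}-y(\theta_j)\|\le2\eta$ in every stage. Each stage needs $\tilde O(1)$ gradients and linear solves of inverse polynomial accuracy. If $j,\dots,j'$ are the stages of level $l$, then
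$$\mathrm{QV}\big(p(y(\bar\theta)),p(y(\theta_j)),\dots,p(y(\theta_{j'}))\big)=O(2^lb^2).$$

*Proof.* Let $\theta=\alpha\theta'$ with $0<\alpha\le1$ and $\theta'\le\bar\theta$. Put $d=y(\theta)-z$ and $d'=y(\theta')-z$. The optimality conditions give
$$0\le\theta\langle\nabla\ell(y(\theta))-\nabla\ell(y(\theta')),d-d'\rangle=\langle d-\alpha d',d'-d\rangle=\tfrac{(1-\alpha)^2}4\|d'\|^2-\big\|d-\tfrac{1+\alpha}2d'\big\|^2 .$$
Hence $\|d\|\le\|d'\|\le b$. By Lemma 2.1(ii),
$$\big\|\sqrt{p(y(\theta))}-\sqrt{p(y(\theta'))}\big\|\le\frac{(1-\alpha)b}{2\sqrt\theta}.$$
Since $1-\alpha\le\min\{1,\log(1/\alpha)\}$, the sequence in the statement has Hellinger length $O(2^{l/2}b)$. By Minkowski's inequality, its QV is at most the square of that length.

We have $\|y^j-z\|\le b+\eta$. So every increase of $\theta$ except the last multiplies it by at least $1+1/(2+60Ab)$. This bounds the number of stages.

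Next, $\theta_j\|\nabla\ell(y^j)\|\le\|y^j-z\|+\eta$, which implies $\|R_{\theta_{j+1}}(y^j)\|\le2\eta$. The same bound holds for $j=0$. This proves the distance estimate.

Consider a stage with solution $y^*$. All Jacobians of $R_{\theta_j}$ within distance $6\eta$ of $y^{j-1}$ are within a factor $e^{1/5}$ of $H$. In particular, $\|y^{j-1}-y^*\|_H\le4\eta$. If $\|y-y^*\|_H\le4\eta$ and $\|Hs-R_{\theta_j}(y)\|\le\xi\le\eta$, then
$$\|y-s-y^*\|_H\le\tfrac14\|y-y^*\|_H+\xi .$$
So the iterates stay in this region and converge geometrically up to an error $2\xi$. It remains to use $\|R_{\theta_j}(y)\|\le(1+A^2)\|y-y^*\|$. ∎

### 4.4 Preconditioner updates

**Lemma 4.4.** Let $H_1,\dots,H_J$ be the matrices of the systems solved at one level. Let $\bar H_0=I$, and let $\bar H_j\succeq I$ be any matrices with $\bar H_j\approx_\kappa H_j$. Then all $J$ systems are solved to inverse polynomial relative accuracy with a total of
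$$\tilde O\Big(J+\sum_j\|\bar H_j-\bar H_{j-1}\|_*\Big)$$
queries of inverse polynomial accuracy.

*Proof.* Suppose that $\|\tilde e-\hat He\|\le\xi$. In case (c),
$$\|e-\beta\tilde e\|^2\le1-\beta/(2\kappa)+16\beta^2\kappa^2=1-1/(256\kappa^4).$$
Thus $g$ decays geometrically between restarts, and it differs from $M^{1/2}(b-Hs)$ by $O(\xi\|b\|)$. Since $M\succeq\mu I$, a run of $\tilde O(1)$ such steps solves the system. It remains to count the restarts.

Consider the potential
$$\Theta(M,\bar H):=\operatorname{tr}(M\bar H)-\log\det(M\bar H)-m\ge0,$$
which is initially zero. Its gradient in $\bar H$ is $M-\bar H^{-1}$, of operator norm at most one. So changing $\bar H$ raises $\Theta$ by at most the nuclear norm of the change.

For a unit vector $w$, replacing $M$ by $M^{1/2}(I+\alpha ww^\top)M^{1/2}$ changes $\Theta$ by
$$\alpha\,w^\top M^{1/2}\bar HM^{1/2}w-\log(1+\alpha).$$
In case (a), $e^\top\hat He\le1/(2\kappa)$ for small $\xi$. The change is then at most $\frac12-\log2<-\frac16$.

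In case (b), Jensen's inequality shows that the Rayleigh quotient of $\hat H$ at $\hat He$ is at least $\|\hat He\|\ge4\kappa-\xi$. Since $\hat H\preceq(1+A^2)I$, the quotient at $\tilde e$ is at least $2\kappa$ for inverse polynomial $\xi$. The change is then at most $-1+\log2<-\frac16$.

Clipping does not raise $\Theta$. Indeed, in an eigenbasis of $M$, each eigenvalue $t$ contributes a convex term $t\bar H_{ii}-\log t$, whose minimizer $1/\bar H_{ii}$ lies in $[\mu,1]$. Hence there are at most $6\sum_j\|\bar H_j-\bar H_{j-1}\|_*$ restarts. ∎

### 4.5 Amortization

Lemma 4.4 tolerates constant factors in the weights. This allows us to convert quadratic variation into length.

**Lemma 4.5.** If $w\approx_\alpha p^0$, there are vectors $w^j\approx_{4\alpha}p^j$ such that the closed walk $w,w^1,\dots,w^J,w$ has $\ell_1$-length at most $6\alpha\,\mathrm{QV}(p^0,\dots,p^J)$.

*Proof.* For each $i$, store the value $p_i^0$. Overwrite it with $p_i^j$ whenever their ratio leaves $[1/4,4]$. Let $w_i^j$ be the stored value times $w_i/p_i^0$. An overwrite from $s$ to $t$ satisfies $|s-t|\le3(\sqrt s-\sqrt t)^2$. Returning to $w$ at most doubles the length. ∎

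**Lemma 4.6.** On a sequence $F_0,\dots,F_T$ with $V_k\le\bar V$ and movement $\mathcal M$, the solver uses
$$\tilde O\big((T+1)K+A^2\mathcal M/K^2\big)$$
queries.

*Proof.* There are $\tilde O((T+1)K)$ calls of the continuation. Each has $b\le\|y_t-z_t\|+\sigma^2\zeta$. By Lemma 4.2, the sum of $b^2$ over all calls is $\tilde O(\sigma^2\mathcal M)$. By Lemma 4.3 and $Ab\le1+A^2b^2$, the number of gradients and linear systems is $\tilde O((T+1)K+\sigma^2A^2\mathcal M)$.

Only $\tilde O(1)$ levels occur, and each satisfies $2^{-l}\le2\sigma^2$. Fix one of them. For the purpose of the analysis, we build a walk of weight vectors in three steps.

1. Start with the walk $w_0,\dots,w_T$.
2. At $w_k$, insert one closed walk for each epoch of $F_k$, using Lemmas 4.2 and 4.5. It visits vectors within a factor $2^8$ of the $p(y_t)$, hence within $2^9$ of the corresponding $p(y(\bar\theta))$.
3. At each such vector, insert a closed walk for the stages of level $l$ in that call, using Lemmas 4.3 and 4.5. It visits vectors within $2^{11}$ of the $p(y(\theta_j))$, hence within $2^{12}$ of the $p(y^{j-1})$.

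The resulting walk has $\ell_1$-length $\tilde O(\mathcal M+2^l\sigma^2\mathcal M)$.

Along the walk, take $\bar H=I+2^{-l}\Sigma(w)$. Switch from the vectors $a_{k,i}$ to $a_{k+1,i}$ at the last visit to $w_k$. Then $\bar H\approx_\kappa H$ for every system of level $l$. By Lemma 2.1(iii) and $As\le1+A^2s^2$, the path of $\bar H$, started from $I$, has nuclear length $\tilde O(\sigma^2A^2\mathcal M+T)$. Apply Lemma 4.4 and recall that $\sigma=\tilde O(1/K)$. ∎

### 4.6 Round complexity

**Theorem 4.7.** Suppose that Assumptions 1 and 2 hold. Let $0<\delta\le\Delta$ and $0<\varepsilon\le\min\{G,\sqrt{L\Delta}\}$. There is a deterministic algorithm with $B=\tilde O(m)$ that gives all agents the same $(\delta,\varepsilon)$-stationary point in $\tilde O(\mathcal R(\delta,\varepsilon))$ rounds. Each agent evaluates $f_i$ and $\nabla f_i$ at $\tilde O(L\Delta/\varepsilon^2)$ points.

*Proof.* First let $\delta\ge\varepsilon^2/L$, and run Algorithm 1. By Lemma 2.4 with $\Lambda=L$, $\xi=\varepsilon/16$ and $g\le\varepsilon/4$, the output is $(\delta,\varepsilon)$-stationary. Its objective value is at most $\Delta+2\delta$. By Lemmas 4.1 and 4.6, the number of queries is
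$$\tilde O\Big(\frac{L\Delta}{\varepsilon^2}\Big[K+\frac1{K^2}\Big(\frac{G\varepsilon}{L\delta}\Big)^2\Big]\Big).$$
Choose $K$ of order $(1+G\varepsilon/(L\delta))^{2/3}$. All query points are polynomially bounded by Lemmas 4.2 and 4.3, so Lemma 3.1 gives the claim.

Now let $\delta<\varepsilon^2/L$. We halve the activity tolerance repeatedly while letting the gradient tolerance grow slowly. Put
$$J=\Big\lceil\log_2\frac{\varepsilon^2}{L\delta}\Big\rceil,\qquad\xi=\frac\varepsilon{10J},\qquad\varepsilon_j=\frac{\xi^2}{2\varepsilon}+7j\xi,\qquad\delta_j=\frac{2^{-j}\varepsilon_0^2}{L}.$$
Then $\delta_J\le\delta$ and $\varepsilon_J\le\varepsilon$. By the first case, a $(\delta_0,\varepsilon_0)$-stationary point $x^0$ is found within the stated bounds.

Suppose that $j<J$, that $x^j$ is $(\delta_j,\varepsilon_j)$-stationary, and that $\Phi(x^j)\le2\Delta$. Form the local model at $x^j$ with
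$$\Lambda=\xi^2/\delta_j,\qquad\rho=\delta_{j+1}/(2\log(8nG/\xi)),\qquad c_i=f_i(x^j)/\rho .$$
Put $g^\star=\sqrt{\Lambda\rho}\,\|u^\star\|$. The convex combination that certifies $x^j$ gives
$$\rho\ell(u^\star)\ge\Phi(x^j)-\delta_j-\varepsilon_jg^\star/\Lambda .$$
Also $\rho\ell(0)\le\Phi(x^j)+\delta_j$, and convexity gives $\ell(0)-\ell(u^\star)\ge\|u^\star\|^2$. Hence $(g^\star)^2\le2\xi^2+\varepsilon_jg^\star$, so $g^\star\le\varepsilon_j+2\xi$. The same inequalities give $V\le(2\delta_j+\varepsilon^2/\Lambda)/\rho=\tilde O(1)$.

Run a fresh copy of the solver with $\nu=\xi/\sqrt{\Lambda\rho}$. Lemma 4.6 applies with $T=0$, $w_0=p(0)$, $\mathcal M=\tilde O(1)$ and $A=\tilde O(G/\varepsilon)$. It bounds the cost by $\tilde O((G/\varepsilon)^{2/3})$ queries.

The output satisfies $g\le\varepsilon_j+3\xi\le\varepsilon$. Since $\delta_j\le\xi^4/(4L\varepsilon^2)$, we have $\Lambda\ge L$, $Lg/\Lambda\le\xi$ and $Lg^2\le\Lambda^2\delta_{j+1}/2$. Lemma 2.4 therefore yields a $(\delta_{j+1},\varepsilon_{j+1})$-stationary point $x^{j+1}$ with $\Phi(x^{j+1})\le\Phi(x^j)+\delta_j$. All these values stay below $\Delta+4\delta_0\le2\Delta$, so the induction continues. The algorithm returns $x^J$. ∎

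## 5 Lower bound analysis

We hide a path among many decoy edges and give alternate layers to the two ends of the network. A smooth potential lifts the vertices of the path from height $0$ to height $1$, as in a Fisher–KPP front. Affine functions force this front to have width of order $k$, so that it carries a gradient of order $\sqrt k$. A stationary point must therefore reveal the path, and the network can only discover the path one edge at a time.

Symbols other than the problem parameters are local to this section. We fix a small absolute constant $c>0$, and write $C$ for absolute constants that do not depend on $c$.

### 5.1 Hard instance

Let $k$ be a positive multiple of $6$, and put $\gamma:=c\sqrt k$. Let the integer $N$ and the number $\Gamma$ satisfy
$$\max\{k^2,\sqrt N\}\le\Gamma\le N.\tag{5.1}$$
For a label set $[U]$, fix unit vectors $v_1,\dots,v_U\in\mathbb R^d$ whose pairwise inner products are at most $\omega:=c^2/N$ in absolute value. Normalized random sign vectors show that $d=O(N^2\log U)$ suffices.

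The instance is described by lists $E_1,\dots,E_{N+1}$, each of $q$ edges $e=(e^-,e^+)\in[U]^2$. There is a path $\lambda_0=1,\lambda_1,\dots,\lambda_{N+1}$ with $(\lambda_{j-1},\lambda_j)\in E_j$. All other edges are *decoys*. The lists are *clean* if no label is repeated, except for the endpoints shared by consecutive path edges.

The variables are $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ and $t\in\mathbb R^2$. We use the constants $x_0:=v_{\lambda_0}$ and $x_{N+1}:=0$. Let $\mathcal C_j$ be the convex hull of $0$ and the points $(v_{e^-},v_{e^+})$, $e\in E_j$. Define
$$Q_j(x):=\tfrac12\operatorname{dist}^2\big((x_{j-1},x_j),\mathcal C_j\big),\qquad W(x):=\frac14\sum_{j=1}^N\int_{\|x_j\|}^\infty\min\{r,(1-r)_+\}\,dr,$$
$$P_1:=W+\sum_{j\text{ odd}}Q_j,\qquad P_2:=\sum_{j\text{ even}}Q_j,\qquad g_{j,e}(x):=\langle v_{e^-},x_{j-1}\rangle-\langle v_{e^+},x_j\rangle .$$
Write $Q=\sum_jQ_j$ and $P=P_1+P_2$. The local functions are:

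- the two *potential functions* $P_1+\Gamma t_1$ and $P_2+\Gamma t_2$;
- the *null function* $\Gamma(1/k-t_1-t_2)$;
- the *edge functions* $\Gamma(g_{j,e}(x)-t_1-t_2)$, for $j\le N$ and $e\in E_j$.

We use two variants. The *full instance* has $k\ge c^{-2}$. The *reduced instance* has $k=6$ and omits the edge functions.

The gradient of $W$ is $\frac14$-Lipschitz, and the $Q_j$ of one parity act on disjoint blocks. So all local functions are $2$-smooth. Averaging the potential functions and the null function gives $\Phi\ge P/3\ge0$. Also $\Phi(0)\le N$. Finally,
$$\|\nabla P_i\|\le\sqrt{2Q}+\sqrt N/8,\tag{5.2}$$
so all local gradients have norm at most $6\Gamma$ on $\{\Phi\le4N\}$.

### 5.2 Structure of stationary points

Assume that the lists are clean. For $0\le j\le N+1$, put $s_j=\langle v_{\lambda_j},x_j\rangle$. Let $\bar s_j$ be its projection onto $[0,1]$, and let $\bar x_j=\bar s_jv_{\lambda_j}$. Write $g_j=s_{j-1}-s_j$ and $\bar g_j=\bar s_{j-1}-\bar s_j$.

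**Lemma 5.1.** For every $x$,
$$\langle\nabla P(x),x-\bar x\rangle\ge\tfrac14\|x-\bar x\|^2-8c^2 .$$
Moreover, $\nabla Q(\bar x)$ is within distance $6c$ of the vector with blocks $\frac12(\bar g_{j+1}-\bar g_j)v_{\lambda_j}$.

*Proof.* Write the projection of $(x_{j-1},x_j)$ onto $\mathcal C_j$ as
$$(\alpha_jv_{\lambda_{j-1}}+h_j^-,\ \alpha_jv_{\lambda_j}+h_j^+).$$
Here $\alpha_j\in[0,1]$, and $h_j^\pm$ are combinations of decoy vectors with nonnegative weights of sum at most one. Put $z_j=x_j-s_jv_{\lambda_j}$.

Let $(\alpha,h)$ be $(\alpha_j,h_j^+)$ or $(\alpha_{j+1},h_{j+1}^-)$. Since $|\langle v_{\lambda_j},h\rangle|\le\omega$,
$$\begin{aligned}\|x_j-\alpha v_{\lambda_j}-h\|^2&\ge(s_j-\alpha)^2+\|z_j-h\|^2-2\omega|s_j-\alpha|\\&\ge(\bar s_j-\alpha)^2+\tfrac12(s_j-\bar s_j)^2+\|z_j-h\|^2-3\omega .\end{aligned}$$
The decoys of consecutive lists have different labels. Therefore
$$\|z_j-h_j^+\|^2+\|z_j-h_{j+1}^-\|^2=\|z_j\|^2+\|z_j-h_j^+-h_{j+1}^-\|^2-2\langle h_j^+,h_{j+1}^-\rangle\ge\|z_j\|^2-2\omega .$$
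Sum these inequalities and use $(\bar s_{j-1}-\alpha_j)^2+(\bar s_j-\alpha_j)^2\ge\bar g_j^2/2$. This gives
$$Q(x)\ge\tfrac14\sum_{j=1}^{N+1}\bar g_j^2+\tfrac12\|x-\bar x\|^2-8c^2 .\tag{5.3}$$

The points $Z_j=\frac12(\bar s_{j-1}+\bar s_j)(v_{\lambda_{j-1}},v_{\lambda_j})$ lie in $\mathcal C_j$, so $Q(\bar x)\le\frac14\sum_j\bar g_j^2$. By convexity of $Q$,
$$\langle\nabla Q(x),x-\bar x\rangle\ge\tfrac12\|x-\bar x\|^2-8c^2 .$$
The block $\nabla_jW(\bar x)$ is parallel to $v_{\lambda_j}$ and vanishes when $\bar s_j\in\{0,1\}$. Hence $\langle\nabla W(\bar x),x-\bar x\rangle=0$. Since $\nabla W$ is $\frac14$-Lipschitz, the first claim follows.

Let $\Pi_j$ be the projection of $(\bar x_{j-1},\bar x_j)$ onto $\mathcal C_j$. The projection inequality and (5.3) at $\bar x$ give
$$\sum_j\|Z_j-\Pi_j\|^2\le\tfrac12\sum_j\bar g_j^2-2Q(\bar x)\le16c^2 .$$
Replacing $\Pi_j$ by $Z_j$ in the formula for $\nabla Q(\bar x)$ proves the second claim. ∎

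Call $(x,t)$ a *solution* if it is $(\Gamma/(2k),\gamma)$-stationary for the full instance, or $(\infty,\gamma)$-stationary for the reduced instance. Put $\eta:=\max\{1/k,\max_{j,e}g_{j,e}(x)\}$.

Fix a convex combination that certifies a solution. Let $y_{j,e}$ be $3\Gamma$ times the weight of the edge function $(j,e)$, and let $y_j$ be this number for the $j$th path edge. Absent functions have weight zero. Near-activity implies
$$y_{j,e}>0\ \Longrightarrow\ g_{j,e}(x)\ge\eta-1/(2k)\ge\eta/2 .\tag{5.4}$$

**Lemma 5.2.** A solution satisfies $\|x-\bar x\|\le C\gamma$ and $\eta\sum_{\text{decoys}}y_{j,e}\le C\gamma^2$. With $Y_j:=y_j+g_j/2$ and $\varphi(s):=\operatorname{dist}(s,\{0,1\})$,
$$Y_{j+1}-Y_j=\tfrac14\varphi(s_j)+r_j\quad(1\le j\le N),\qquad\|r\|\le C\gamma .\tag{5.5}$$
In the full instance, $\eta>3/(2k)$ implies $\sum_{j,e}y_{j,e}\ge\Gamma/2$.

*Proof.* Let $\pi_1,\pi_2$ be the weights of the potential functions, and let $\pi_0=1-\pi_1-\pi_2$. The derivatives in $t$ give $|\pi_i-\pi_0|\le\gamma/\Gamma$. So all three weights are within $\gamma/\Gamma\le c$ of $1/3$.

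If $\eta>3/(2k)$ in the full instance, the null function is not near-active. Then $\sum y_{j,e}=3\Gamma\pi_0\ge\Gamma/2$, which is the last claim.

By (5.2), $\|\nabla P_i(x)\|\le C\Gamma+2\|x-\bar x\|$. The derivatives in $x$ therefore give
$$\Big\|\nabla P(x)+\sum y_{j,e}\nabla g_{j,e}\Big\|\le C\gamma+12c\|x-\bar x\| .\tag{5.6}$$
Take the inner product of the vector on the left with $x-\bar x$. A path edge of positive weight contributes $y_j(g_j-\bar g_j)\ge0$, because $g_j>0$. A decoy contributes at least $y_{j,e}(\eta/2-2\omega)$, by (5.4). Since $\omega\sum y_{j,e}\le3c^2$, Lemma 5.1 yields
$$\big(\tfrac14-12c\big)\|x-\bar x\|^2+\frac\eta2\sum_{\text{decoys}}y_{j,e}\le Cc^2+C\gamma\|x-\bar x\| .$$
This proves the first two bounds.

Now project block $j$ of (5.6) onto $v_{\lambda_j}$. The decoys contribute at most $6c^2$ in total. Replacing $\nabla P(x)$ by $\nabla P(\bar x)$ costs $C\gamma$. Lemma 5.1 then gives (5.5) with $\bar g$ and $\bar s$ in place of $g$ and $s$. Removing the bars costs another $C\gamma$. ∎

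**Lemma 5.3.** Let $\hat x$ be within distance $\gamma$ of the $x$-part of a solution. Put $\hat\lambda_j:=\arg\max_\lambda\langle v_\lambda,\hat x_j\rangle$. Then $\hat\lambda_j=\lambda_j$ for some $j$ with $N/2<j\le N$.

*Proof.* We first show that $s_j\ge1/4$ for all $j\le N-8$.

*Full instance.* Here $\gamma\ge1$ and $|s_N|\le C\gamma$. After changing $r_N$, we may therefore take $Y_{N+1}=0$ in (5.5).

Let $I=[a,b]\subseteq[1,N]$ be a maximal interval of indices on which $g_j\ge\eta/4$. By (5.4), $Y_{b+1}<\eta/8$. Put $R_I=\sum_{i\in I}|r_i|$. Summing (5.5) from $j$ to $b$ gives
$$y_j+\tfrac12\big(g_j-\tfrac\eta4\big)+\tfrac14\sum_{i=j}^b\varphi(s_i)\le R_I\qquad(j\in I).\tag{5.7}$$
Suppose that $y_j>0$ for some $j\in I$. Then (5.4) and (5.7) give $\eta\le8R_I$.

The numbers $s_i$, $i\in I$, are $\eta/4$-separated. If $|I|\ge8$, at least half of them therefore satisfy $\varphi(s_i)\ge\eta|I|/64$. By (5.7) with $j=a$, we obtain $\eta|I|^2\le CR_I$ whatever the size of $I$. Consequently,
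$$\eta\sum_{j\in I}y_j\le\eta|I|R_I\le CR_I^2/|I|\le C\sum_{i\in I}r_i^2 .$$
Every path edge of positive weight lies in such an interval. Adding the decoys and using $\eta\ge1/k$, we get
$$\sum_{j,e}y_{j,e}\le C\gamma^2/\eta\le Cc^2k^2 .\tag{5.8}$$
For small $c$ this is less than $\Gamma/2$. By Lemma 5.2, $g_j\le\eta\le3/(2k)$ for all $j\le N$.

Suppose that $s_j<1/4$ for some $j\le N$. Let $J<j$ be the last index before $j$ with $s_J\ge3/4$. It exists because $s_0=1$. Then $j>J+k/3$, and $s_i\in[1/4,3/4)$ for $J<i\le J+k/3$. Also $Y_{J+1}>0$. For $J+k/6<i\le J+k/3$, equation (5.5) gives
$$y_i\ge Y_i-1\ge k/96-\sqrt k\,\|r\|-1\ge k/200 .$$
Hence $\sum_iy_i\ge k^2/1200$, which contradicts (5.8).

*Reduced instance.* Here (5.5) reads $g_{j+1}-g_j=\frac12\varphi(s_j)+2r_j$, with $\|r\|\le Cc$. Let $J$ be the first index with $s_J<3/4$, and suppose that $J\le N-8$. We have $g_J>0$, and either $g_J>1/4$ or $\varphi(s_J)\ge1/4$. Hence $g_{J+i}\ge1/8-Cc$ for $1\le i\le8$. This gives $s_{J+8}\le-1/4+Cc$, which contradicts $\|x-\bar x\|\le Cc$.

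*Decoding.* In both instances, $\|\hat x-\bar x\|\le Cc\sqrt k$. So $\|\hat x_j-\bar x_j\|<1/16$ for all but at most $k$ indices. If also $\bar s_j\ge1/4$, then $\hat\lambda_j=\lambda_j$. Thus at most $k+8<N/2$ labels are wrong. ∎

### 5.3 Round elimination

Draw $\lambda_1,\dots,\lambda_{N+1}$ and all entries of the lists independently and uniformly. Then overwrite a uniformly random entry of each $E_j$ with $(\lambda_{j-1},\lambda_j)$. Alice receives the odd lists, and Bob receives the even lists.

**Lemma 5.4.** Suppose that they deterministically exchange $S\le N$ alternating messages of fixed lengths, with Alice first and $b\ge1$ bits in total. Let $\hat\lambda_1,\dots,\hat\lambda_N$ be functions of the transcript. Then
$$\Pr\big(\hat\lambda_j=\lambda_j\text{ for some }j>S\big)\le\frac NU+3S\sqrt{\frac{b+\log q}q}.$$

*Proof.* Message $t$ is sent by the owner of $E_t$. Let $X$ be that player's input, and let $\mathcal U$ be the uniform law of $\lambda_{>t}$. We claim that every event $\mathcal E$ determined by $X$ satisfies
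$$\mathrm{KL}\big(\operatorname{law}(\lambda_{>t}\mid\lambda_{\le t},\mathcal E)\,\big\|\,\mathcal U\big)\le\frac1q\log\frac1{\Pr(\mathcal E\mid\lambda_{\le t})}.\tag{5.9}$$

Given $\lambda_{\le t}$, the lists $E_{t+2},E_{t+4},\dots$ have independent uniform entries. Their planted positions are uniform and independent of $X$. The labels $\lambda_{>t}$ are the entries at these positions, possibly with one more label that is uniform and independent.

By convexity, the left side of (5.9) is at most the average, over the positions, of the divergence of the selected entries. The $q$ simultaneous cyclic shifts of the positions partition all entries of these lists. Divergence from a product measure is superadditive, and conditioning on $\mathcal E$ creates divergence at most $\log(1/\Pr(\mathcal E\mid\lambda_{\le t}))$. This proves (5.9).

For a transcript $\pi$ of the first $t-1$ messages, let $\mathcal E_\pi$ be the event that $X$ is consistent with the speaker's messages in $\pi$. The two inputs are independent given $\lambda$. So the law $\mathsf K_t$ of message $t$ given $(\lambda,\pi)$ equals its law given $(\lambda,\mathcal E_\pi)$. Let $\mathsf K_t'$ be its law given only $(\lambda_{\le t},\mathcal E_\pi)$. Define both arbitrarily on null events.

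Let $\mathsf P$ be the joint law of $\lambda$ and the transcript. Let $\mathsf P'$ be the law obtained by drawing $\lambda$ and then using the kernels $\mathsf K_t'$. Under $\mathsf P'$, the labels $\lambda_{>t}$ are uniform and independent of $\lambda_{\le t}$ and the first $t$ messages. The event in the lemma thus has $\mathsf P'$-probability at most $N/U$.

Applying $\min\{uv,u'v'\}\ge\min\{u,u'\}\min\{v,v'\}$ at each message gives
$$\mathrm{TV}(\mathsf P,\mathsf P')\le\sum_{t=1}^S\sum_{\lambda,\pi}\min\{\mathsf P(\lambda,\pi),\mathsf P'(\lambda,\pi)\}\,\mathrm{TV}(\mathsf K_t,\mathsf K_t').$$
Fix $t$. The pairs $(\lambda_{\le t},\pi)$ with $\Pr(\mathcal E_\pi\mid\lambda_{\le t})<2^{-b}/q$ have $\mathsf P$-mass at most $1/q$.

For any other pair, let $\mu$ be the law of $\lambda_{>t}$ given $(\lambda_{\le t},\mathcal E_\pi)$. Apply (5.9) to $\mathcal E_\pi$ intersected with each value of the next message, and average over that message. Its entropy is at most $b$, so the chain rule gives
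$$\mathrm{KL}(\mu\|\mathcal U)+\mathbb E_\mu\mathrm{KL}(\mathsf K_t\|\mathsf K_t')\le(2b+\log q)/q .$$
By Pinsker's inequality,
$$\mathbb E_{\mathcal U}\mathrm{TV}(\mathsf K_t,\mathsf K_t')\le\mathrm{TV}(\mu,\mathcal U)+\mathbb E_\mu\mathrm{TV}(\mathsf K_t,\mathsf K_t')\le2\sqrt{(b+\log q)/q}.$$
Bound the minimum by $\mathsf P$ on pairs of the first kind and by $\mathsf P'$ on the others. Summing over $t$ completes the proof. ∎

### 5.4 Optimality

**Theorem 5.5.** There is an absolute constant $c_0>0$ with the following property. Let $G^2\ge L\Delta$, $0<\varepsilon\le c_0L\Delta/G$, $\delta\ge0$, $D\ge3$ and $B\ge1$. For some $N=\Theta(\mathcal R(\delta,\varepsilon)/D)$, there are a tree of diameter $D$ with $n=O(DBN^5)$ agents and a dimension $m=O(N^3\log(DBN))$ for which the following holds.

Suppose that a randomized algorithm obeys Assumption 2 on this tree. Suppose that, on every instance satisfying Assumption 1, a designated agent outputs with probability at least $1/2$ a point within distance $\varepsilon/L$ of a $(\delta,\varepsilon)$-stationary point. Then the algorithm uses $\Omega(\mathcal R(\delta,\varepsilon))$ rounds.

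*Proof.* Put $X=G\varepsilon/(L\delta+\varepsilon^2)$. Let $k$ be the largest nonnegative multiple of $6$ with $k^{3/2}\le cX/6$. If $k\ge c^{-2}$, use the full instance. Otherwise set $k=6$ and use the reduced instance. In both cases $k=\Theta((1+X)^{2/3})$. Set
$$N=\Big\lfloor\frac{\gamma^2L\Delta}{36\varepsilon^2}\Big\rfloor,\qquad\Gamma=\frac{\gamma G}{6\varepsilon}.$$
The inequality $\Gamma\ge\sqrt N$ follows from $G^2\ge L\Delta$. The inequality $\Gamma\ge k^2$ follows from $X\le G/\varepsilon$ in the full instance, and from $\varepsilon\le c_0G$ in the reduced one. Finally, $\Gamma\le N$ follows from $\varepsilon\le c_0L\Delta/G$. So (5.1) holds.

Replace each local function $f$ by
$$z\longmapsto\frac{36\varepsilon^2}{L\gamma^2}\,f\Big(\frac{L\gamma}{36\varepsilon}z\Big).$$
By Section 5.1, the new functions satisfy Assumption 1 for all choices of the lists. In the original units, the gradient tolerance is $\gamma$ and the distance tolerance is $\gamma/36$. In the full instance, the activity tolerance is at most $\Gamma/(2k)$, because $\gamma kL\delta\le G\varepsilon$. Hence Lemma 5.3 applies to every successful output on clean lists.

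Take a path with $D-2$ edges, whose vertices hold the null function. To one end, attach a leaf for the first potential function and one for each edge function of an odd list. Attach leaves for the remaining functions to the other end. This tree has diameter $D$ and does not depend on the contents of the lists. Alice simulates the first end with its leaves, and Bob simulates the second.

Divide time into blocks of $D-2$ rounds. Information needs one block to cross the path. So the bits that one end sends into the path during a block are determined by that player's input and by what the other end sent in earlier blocks. Each block can therefore be simulated with two messages of at most $DB$ bits. At the end, the player who knows the output announces $\hat\lambda_1,\dots,\hat\lambda_N$.

Suppose that the algorithm uses at most $(D-2)N/8$ rounds. Since $N\ge36$, the simulation has $S\le N/4+4\le N/2$ messages. It uses $b\le NDB+N\lceil\log_2U\rceil$ bits.

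Choose $q=\lceil C_1DBN^4\rceil$ and $U=400q^2(N+1)^2$. The lists are then clean with probability at least $0.99$. After fixing the random seed, Lemma 5.3 gives a correct label beyond layer $N/2$ with probability at least $0.49$. For a large absolute constant $C_1$, Lemma 5.4 bounds the same probability by $1/4$. This contradiction shows that more than $(D-2)N/8\ge DN/24$ rounds are needed. ∎

The dimension in Theorem 5.5 depends only logarithmically on $B$. The theorem therefore covers messages of $m^s$ bits for any fixed $s$, with $n$ and $m$ polynomial in $D$ and $N$. In particular, it matches Theorem 4.7 up to logarithmic factors. Combining the two theorems with Lemma 2.3 gives the following consequence.

**Corollary 5.6.** Let $G^2\ge L\Delta$, $\varepsilon\le c_0L\Delta/G$ and $D\ge3$. Suppose that messages are long enough for Theorem 4.7 and, up to logarithmic factors, at most polynomial in $m$. Then the worst-case round complexity of finding an $\varepsilon$-Moreau-stationary point on networks of diameter $D$ is
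$$\tilde\Theta\big(DLG^{2/3}\Delta\,\varepsilon^{-8/3}\big).$$

## 6 Conclusion

We determined the worst-case round complexity of decentralized nonconvex finite-max optimization with bounded messages, for every activity tolerance and up to logarithmic factors. With a coarse tolerance, a maximum is as cheap as a sum. Below $\delta=G\varepsilon/L$, the cost grows like $\delta^{-2/3}$. At $\delta=\varepsilon^2/L$ it saturates, a factor $(G/\varepsilon)^{2/3}$ above the finite-sum rate. Randomization, local computation and polynomially longer messages cannot remove this factor.

The results have two limitations. The algorithm has large constants and stores $m\times m$ matrices, so we make no claim about its practical speed. The lower bound uses a tree with a bottleneck and polynomially many agents, and particular networks may admit faster methods. A characterization for each given graph, and the corresponding theory for stochastic local functions, remain open.
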